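# An elementary proof of the null limit law for the Bickel–Rosenblatt statistic in ordinary smooth deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Holzmann, Bissantz and Munk [Density testing in a contaminated sample, J. Multivariate Anal. 98 (2007) 57–75] proved that the deconvolution version of the Bickel–Rosenblatt statistic on $\mathbb R^p$ is asymptotically normal under a simple null hypothesis. They assume ordinary smooth errors, a band-limited kernel, a decay condition on the Fourier transform of the density, and bandwidths with $h\to0$ and $nh^p\to\infty$. We give a short, self-contained proof of their theorem. Conditioning on two observations, and then on all the others, yields a differential inequality for the characteristic function. Only second moments have to be computed, and no central limit theorem is invoked. Under the same assumptions on errors, kernel and density, and for $h\to0$, the argument shows that their limit law holds if and only if $n^2h^p\to\infty$.

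*AMS subject classification:* primary 62G07; secondary 60F05; 62G10; 62G20

*Keywords:* Asymptotic normality; Deconvolution; Degenerate $U$-statistic; Goodness of fit; Stein–Tikhomirov method

## 1. Introduction

A classical way of testing a hypothesis about a density, due to Bickel and Rosenblatt [2], is to measure the $L_2$-distance between a kernel estimator and its expectation under the hypothesis. Hall [7] obtained the multivariate limit law of such distances from a central limit theorem for degenerate $U$-statistics with varying kernels, which he proved by martingale methods.

Suppose now that the i.i.d. vectors of interest $Z_1,\dots,Z_n\in\mathbb R^p$, with density $f$, are seen only through

$$X_j=Z_j+\varepsilon_j .$$

The errors $\varepsilon_j$ are i.i.d., independent of the $Z_j$, and have a known density $\psi$, so that the data have density $g=f*\psi$. In this model, Piterbarg and Penskaya [10] and Butucea [3] proved limit theorems for univariate integrated squared errors, and Butucea [4] studied minimax testing. Holzmann, Bissantz and Munk [8] extended the Bickel–Rosenblatt test to ordinary smooth errors in any dimension. Their main result [8, Theorem 1] is the asymptotic normality of the test statistic under a simple hypothesis. They derive it from Hall's theorem.

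The purpose of this paper is to prove that result directly. Apart from elementary inequalities, we use only Fourier inversion, Parseval's formula and Lévy's continuity theorem. Section 2 states the theorem, with a weaker bandwidth condition than in [8]. Section 3 compares our proof with the available ones. Section 4 shows that the bandwidth condition cannot be weakened further.

Several ingredients are borrowed. The Fourier representation of the statistic is that of [8]. Deriving a differential equation for a characteristic function, by deleting the terms that depend on a given summand, is the method of Stein [13] and Tikhomirov [14]. Barbour and Eagleson [1] applied Stein's method to sums indexed by pairs. The principle that a quadratic statistic is nearly normal when its operator norm is small relative to its $L_2$-norm, and its summands are negligible, appears in de Jong [5] and Robins et al. [12]. Our contribution is the combination of these ideas in Lemma A.2, which we have not seen elsewhere, together with a short verification of its hypotheses.

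The proofs are given in the Appendix.

## 2. The limit theorem under a simple hypothesis

Write $\Phi_f(t)=\int f(x)e^{it\cdot x}dx$ and $\hat\Phi_n(t)=n^{-1}\sum_j e^{it\cdot X_j}$. Integrals without limits are over $\mathbb R^p$. The relation $a\approx b$ means that $a/b$ is eventually bounded above and below by positive constants.

Let $K\in L_2(\mathbb R^p)$ be a real, non-zero kernel, let $h=h_n>0$, and put $K_h(x)=h^{-p}K(x/h)$. The deconvolution estimator of $f$ is

$$\hat f_n(x)=\frac1{(2\pi)^p}\int e^{-it\cdot x}\,\Phi_K(ht)\frac{\hat\Phi_n(t)}{\Phi_\psi(t)}\,dt, \tag{1}$$

and the statistic for testing $f=f_0$ is

$$T_n=\int\big(\hat f_n-K_h*f_0\big)^2(x)\,dx. \tag{2}$$

We work under the three assumptions of [8].

**Assumption A.** $\Phi_\psi$ has no zeros, and $|\Phi_\psi(t)|\approx|t|^{-\beta}$ as $|t|\to\infty$, for some $\beta\ge0$.

**Assumption B.** There is an $r>p$ with $|\Phi_f(t)|=O(|t|^{-r})$ as $|t|\to\infty$.

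**Assumption C.** $\Phi_K$ is even, vanishes outside $[-1,1]^p$, and satisfies $|\Phi_K|\le1$.

The centering and scaling constants are

$$C_{M,h}=\int\frac{|\Phi_K(ht)|^2}{|\Phi_\psi(t)|^2}\,dt,\qquad 
C_{V,h}=\iint\frac{|\Phi_K(ht)|^2|\Phi_K(hs)|^2}{|\Phi_\psi(t)|^2|\Phi_\psi(s)|^2}\,|\Phi_g(t+s)|^2\,ds\,dt. \tag{3}$$

**Theorem 1.** *Let Assumptions A, B and C hold, let $f=f_0$, and let $h\to0$ as $n\to\infty$. Then $C_{M,h}\approx h^{-(2\beta+p)}$ and $C_{V,h}\approx h^{-(4\beta+p)}$. If $n^2h^p\to\infty$, and so in particular if $nh^p\to\infty$, then*

$$\frac{n}{C_{V,h}^{1/2}}\Big(T_n-\frac{C_{M,h}}{(2\pi)^p\,n}\Big)\xrightarrow{\ \mathcal L\ }N\big(0,\,2/(2\pi)^{2p}\big). \tag{4}$$

The case $nh^p\to\infty$ is Theorem 1 of [8].

## 3. Comparison with earlier proofs

### 3.1. Routes through general limit theorems

Up to scaling and diagonal terms, $T_n$ is a degenerate $U$-statistic whose kernel $H$ depends on $h$. To apply Hall's theorem one must show that

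$$\frac{EH_{12}^4}{n\,(EH_{12}^2)^2}\to0,\qquad \frac{E\,H_{13}H_{14}H_{23}H_{24}}{(EH_{12}^2)^2}\to0,\qquad\text{where } H_{jl}=H(X_j,X_l). \tag{5}$$

In [8] both numerators are expanded into integrals over $(\mathbb R^p)^4$, which are estimated term by term. Two further expansions deal with the variance and the diagonal. Hall's theorem itself rests on a martingale central limit theorem, a fourth moment bound for the increments, and a law of large numbers for their conditional variances.

Later general results do not remove this work. The criterion of Döbler and Peccati [6, Corollary 3.5], proved with exchangeable pairs and a product formula, reduces to (5) for statistics of order two. Robins et al. [12] use a partition of the sample space, a conditional Lyapounov theorem and a moment inequality for $U$-statistics. Their theorem is stated for a regime that corresponds here to $nh^p\to0$.

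### 3.2. The present argument

The derivative of the characteristic function of a $U$-statistic is, by symmetry, a multiple of an expectation involving the single pair $(X_1,X_2)$. Fix the other observations. Once the summand belonging to this pair is removed from the exponent, the exponential is a function of $X_1$ times a function of $X_2$. The integral of $H$ against such a product is small by Parseval's formula. What remains is, up to a small error, the differential equation of a compound Poisson law. This is Lemma A.2. It replaces Hall's theorem, the martingale theory behind it, and both computations in (5).

The other two expansions are replaced by one observation: after rescaling, $H(x,y)$ differs from a function of $x-y$ by a bounded amount. This controls the diagonal for every sample, and it gives the variance by the triangle inequality.

## 4. Further consequences

Lemma A.2 requires no relation between $n$ and $h$, so it also yields a converse.

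**Theorem 2.** *Let Assumptions A, B and C hold, let $f=f_0$, and let $h\to0$ as $n\to\infty$. If (4) holds, then $n^2h^p\to\infty$.*

The quantity $n^2h^p$ is the order of the expected number of pairs of observations within distance $h$. The same threshold is familiar for small inter-point distances (Jammalamadaka and Janson [9], who also obtain infinitely divisible limits) and for Pearson's statistic with many cells (Rempała and Wesołowski [11]).

**Remark 1.** The proofs use Assumption B only through $\int|\Phi_g|<\infty$, so both theorems hold under this weaker condition. If $\beta>p$, it is satisfied for every density $f$.

**Example 1.** Take $p=1$, Laplace errors ($\beta=2$), the sinc kernel and $h=n^{-a}$ with $a>0$. For every null density, (4) holds exactly when $a<2$. The bandwidth condition of [8] corresponds to $a<1$.

## Appendix

Throughout, $h$ is sufficiently small. The letters $c,C$ denote positive constants that depend only on $f,\psi,K,p$ and may change from line to line.

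**Proof of Theorem 1.** Assumption B gives $\int|\Phi_g|\le\int|\Phi_f|<\infty$, so $g$ is bounded by Fourier inversion. We remove $\beta$ from the problem by setting

$$w(t)=h^{2\beta}\frac{|\Phi_K(ht)|^2}{|\Phi_\psi(t)|^2},\qquad M=h^{2\beta}C_{M,h},\qquad V=h^{4\beta}C_{V,h}.$$

The function $w$ is even. Since $\Phi_\psi$ is continuous and has no zeros, Assumption A gives $c|t|^{2\beta}\le|\Phi_\psi(t)|^{-2}\le C(1+|t|)^{2\beta}$ for all $t$. By Assumption C, therefore,

$$c\,|ht|^{2\beta}|\Phi_K(ht)|^2\le w(t)\le C\,\mathbf 1_{[-1/h,1/h]^p}(t). \tag{6}$$

Define

$$k(x)=\int w(t)e^{it\cdot x}dt=\int w(t)\cos(t\cdot x)\,dt,$$

$$H(x,y)=\int w(t)\big(e^{it\cdot x}-\Phi_g(t)\big)\big(e^{-it\cdot y}-\Phi_g(-t)\big)\,dt .$$

The substitution $t\mapsto-t$ shows that $H$ is real and symmetric. Also $EH(x,X_1)=0$ for every $x$. Since $X_1-X_2$ has characteristic function $|\Phi_g|^2$, the definitions (3) give

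$$|k|\le k(0)=M,\qquad E\,k(X_1-X_2)^2=V. \tag{7}$$

Multiplying out the two brackets in $H$, we obtain

$$|H(x,y)-k(x-y)|\le3\int w\,|\Phi_g|\le C\qquad\text{for all }x,y. \tag{8}$$

Finally, for $f=f_0$ the Fourier transform of $\hat f_n-K_h*f_0$ is $\Phi_K(ht)\big(\hat\Phi_n(t)-\Phi_g(t)\big)/\Phi_\psi(t)$. Hence, by Parseval's formula,

$$(2\pi)^ph^{2\beta}\,T_n=\int w\,|\hat\Phi_n-\Phi_g|^2=\frac1{n^2}\sum_{j,l=1}^nH(X_j,X_l). \tag{9}$$

**Lemma A.1.** *Under Assumptions A, B and C:*

(a) *$EH(x,X_1)^2\le Ch^{-p}$ for all $x$;*

(b) *$|E\,H(X_1,X_2)u(X_1)u(X_2)|\le C\,E|u(X_1)|^2$ for all bounded measurable $u:\mathbb R^p\to\mathbb C$;*

(c) *$M\approx h^{-p}$ and $V\approx h^{-p}$.*

**Proof.** (a) By Parseval's formula and (6),

$$E\,k(x-X_1)^2\le\|g\|_\infty\int k^2=(2\pi)^p\|g\|_\infty\int w^2\le Ch^{-p}. \tag{10}$$

Now use (8).

(b) Put $v=(u-Eu(X_1))\,g$. Then $E\big(e^{it\cdot X_1}-\Phi_g(t)\big)u(X_1)=\Phi_v(t)$, so the expectation in (b) equals $\int w(t)\Phi_v(t)\Phi_v(-t)\,dt$. By (6), the Cauchy–Schwarz inequality and Parseval's formula, its modulus is at most

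$$C\int|v|^2\le C\|g\|_\infty\,E|u(X_1)-Eu(X_1)|^2\le C\,E|u(X_1)|^2 .$$

(c) Integrating (6) gives $M\approx h^{-p}$. From (7) and (10) we get $V\le Ch^{-p}$.

For the lower bound, let $D=\{|X_1-X_2|\le h/\sqrt p\}$. On $D$ we have $\cos\big(t\cdot(X_1-X_2)\big)\ge\cos1>1/2$ for all $t\in[-1/h,1/h]^p$. By Fourier inversion, $X_1-X_2$ has a continuous density, whose value at $0$ is $(2\pi)^{-p}\int|\Phi_g|^2>0$. Thus

$$k(X_1-X_2)\ge M/2\ \text{ on }D,\qquad P(D)\ge ch^p. \tag{11}$$

By (7), $V\ge ch^pM^2\ge ch^{-p}$. $\square$

The next lemma is the probabilistic part of the proof.

**Lemma A.2.** *Let $X_1,\dots,X_n$ be i.i.d., $n\ge2$. Let $Q$ be a bounded, measurable, real, symmetric kernel with $EQ(x,X_1)=0$ for all $x$. Suppose that $\delta>0$ satisfies*

$$n\,EQ(x,X_1)^2\le\delta^2,\qquad n\,|E\,Q(X_1,X_2)u(X_1)u(X_2)|\le\delta\,E|u(X_1)|^2 \tag{12}$$

*for all $x$ and all bounded measurable complex functions $u$. Put $q=Q(X_1,X_2)$, $\nu=\binom n2$ and*

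$$W=\sum_{j<l}Q(X_j,X_l),\qquad\sigma^2=\nu\,Eq^2,\qquad\gamma(\lambda)=\nu\,E\big(e^{i\lambda q}-1\big).$$

*Then, for all real $\lambda$,*

$$\big|Ee^{i\lambda W}-e^{\gamma(\lambda)}\big|\le2\delta\sigma^2|\lambda|^3e^{\sigma^2\lambda^2/2}.$$

**Proof.** Let $Y(x)=\sum_{j\ge3}Q(x,X_j)$ and write

$$W=q+L+R,\qquad L=Y(X_1)+Y(X_2),\qquad R=\sum_{3\le j<l}Q(X_j,X_l).$$

The summands of $Y(x)$ are independent and centered, so

$$EY(x)^2=(n-2)\,EQ(x,X_1)^2\le\delta^2 . \tag{13}$$

By symmetry, $\varphi(\lambda)=Ee^{i\lambda W}$ satisfies

$$\varphi'(\lambda)=i\nu\,E\big[qe^{i\lambda W}\big]
=i\nu\,E\big[q\,e^{i\lambda(L+R)}\big]+i\nu\,E\big[q\,(e^{i\lambda q}-1)\,e^{i\lambda(L+R)}\big]=:I_1+I_2 .$$

*For $I_1$, condition on $X_3,\dots,X_n$.* This fixes $R$ and the function $u=e^{i\lambda Y}-1$, and

$$e^{i\lambda L}=1+u(X_1)+u(X_2)+u(X_1)u(X_2).$$

The first three terms integrate to zero against $q$, because $Q$ is centered in each argument. To the last term we apply (12), with $|u|\le|\lambda Y|$. By the equality in (13),

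$$|I_1|\le\nu\,\frac\delta n\,\lambda^2\,EY(X_1)^2=\nu\,\frac\delta n\,\lambda^2(n-2)\,Eq^2\le\delta\sigma^2\lambda^2 .$$

*For $I_2$, condition on $X_1,X_2$.* By (13), $E(|L|\mid X_1,X_2)\le2\delta$, and by (12), $E|q|\le\delta$. As $R$ is independent of $(X_1,X_2)$, it follows that

$$\big|E\big(e^{i\lambda(L+R)}\mid X_1,X_2\big)-Ee^{i\lambda R}\big|\le2\delta|\lambda|,\qquad\big|Ee^{i\lambda R}-\varphi(\lambda)\big|\le3\delta|\lambda| .$$

Since $Eq=0$, we have $\gamma'(\lambda)=i\nu E[q(e^{i\lambda q}-1)]$. Therefore

$$|I_2-\gamma'(\lambda)\varphi(\lambda)|\le5\delta|\lambda|\;\nu\,E\big|q(e^{i\lambda q}-1)\big|\le5\delta\sigma^2\lambda^2 .$$

Together the two bounds give $|\varphi'-\gamma'\varphi|\le6\delta\sigma^2\lambda^2$. Moreover, $\Re\gamma(\lambda)=\nu E(\cos\lambda q-1)$ lies in $[-\sigma^2\lambda^2/2,\,0]$. Hence

$$\big|(\varphi e^{-\gamma})'(\lambda)\big|\le6\delta\sigma^2\lambda^2e^{\sigma^2\lambda^2/2}.$$

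Integrate from $0$, where $\varphi e^{-\gamma}=1$, to $\lambda$, and multiply by $|e^{\gamma(\lambda)}|\le1$. $\square$

**Proof of Theorem 1 continued.** The orders of $C_{M,h}$ and $C_{V,h}$ are given by Lemma A.1(c). Take

$$Q=\frac{2H}{nV^{1/2}}$$

and use the notation of Lemma A.2. By (7) and (8), every diagonal term in (9) is within $C$ of $M$. Thus, for every sample,

$$\left|\frac{(2\pi)^pn\,T_n-C_{M,h}}{C_{V,h}^{1/2}}-W\right|\le\frac{C}{V^{1/2}}\to0. \tag{14}$$

So (4) is equivalent to $W\xrightarrow{\mathcal L}N(0,2)$.

By (7), (8) and the triangle inequality in $L_2$, the quantity $\big(EH(X_1,X_2)^2\big)^{1/2}$ is within $C$ of $V^{1/2}$. As $V\to\infty$,

$$\sigma^2=2\Big(1-\frac1n\Big)\frac{EH(X_1,X_2)^2}{V}\to2. \tag{15}$$

By Lemma A.1, condition (12) holds with $\delta=C(n^{-1/2}+h^{p/2})\to0$. Lemma A.2 now gives

$$Ee^{i\lambda W}-e^{\gamma(\lambda)}\to0\qquad\text{for every }\lambda. \tag{16}$$

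Up to this point we have used only $n\to\infty$ and $h\to0$. If $n^2h^p\to\infty$, then

$$\|Q\|_\infty\le\frac{2(M+C)}{nV^{1/2}}\le\frac{C}{nh^{p/2}}\to0 .$$

Taylor's formula and $Eq=0$ then yield

$$\big|\gamma(\lambda)+\sigma^2\lambda^2/2\big|\le\sigma^2|\lambda|^3\|Q\|_\infty/6\to0 .$$

Hence $Ee^{i\lambda W}\to e^{-\lambda^2}$, and Lévy's continuity theorem completes the proof. $\square$

**Proof of Theorem 2.** Suppose that (4) holds. By (14) and (16), $e^{\gamma(1)}\to e^{-1}$, so $\Re\gamma(1)\to-1$. With (15) this gives

$$\nu\,E\big(\cos q-1+q^2/2\big)=\Re\gamma(1)+\sigma^2/2\to0. \tag{17}$$

The function $\cos y-1+y^2/2$ is positive for $y\ne0$. It is asymptotic to $y^4/24$ at zero and to $y^2/2$ at infinity. It is therefore at least $c\min(y^2,y^4)$ for all $y$.

Put $\rho=n^2h^p$. By (8), (11) and Lemma A.1(c), we have $q\ge c\rho^{-1/2}$ on $D$, and $\nu P(D)\ge c\rho$. So the left side of (17) is at least

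$$c\rho\min(\rho^{-1},\rho^{-2})=c\min(1,\rho^{-1}).$$

This forces $\rho\to\infty$. $\square$
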